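# Independent Reinforcement Learning with Unknown Submodular Trajectory Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a team of agents can learn, from experience alone, to maximize a monotone submodular function of its trajectories. Earlier guarantees restrict the reward or the dynamics, or assume a known model and a value oracle. In our setting the dynamics are decoupled but unknown, the reward may change adversarially between episodes, and each agent sees only its own states and marginal rewards. We introduce hindsight credit, which pays an observed reward again to the later moves that make its collection more likely in hindsight. This yields an additive upper bound on the value of every trajectory, including those never played. If $N$ agents independently run mirror descent on this bound, the team attains an $O(\log^2 H\,\log(|\mathcal S|H))$-approximation of the best joint history-dependent policy, where $H$ is the horizon and $\mathcal S$ is the local state space. The regret over $K$ episodes is $\tilde O(NH^4|\mathcal S|^3\sqrt{|\mathcal A|K})$, the computation time is polynomial, and no curvature assumption or communication is needed. We also show that the best ratio learnable from quasi-polynomially many episodes is $\Theta(\log H/\log\log H)$. The lower bound uses no complexity assumption.

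## 1 Introduction

With additive rewards, a reinforcement learning (RL) agent needs no model of its environment. The reward it observes at a state tells it what that state is worth. In coverage, sensing and monitoring tasks, the objective is instead a submodular function of all visits, and this inference fails. A visit that pays little may be worthless. It may also be valuable but already covered by the paths that usually lead to it. In cooperative multi-agent reinforcement learning (MARL), it may further be covered by teammates who are themselves still learning.

In this paper, we adopt the submodular multi-agent Markov decision process (MDP) of Zolfimoselo, Geroliminis and Kamgarpour [22]. Their algorithm trains centrally, knows the dynamics, and evaluates the reward on arbitrary sets of visits. Its guarantee vanishes when old visits can cancel the value of new ones, as in plain coverage. We show that all four restrictions can be removed at once, with a polylogarithmic approximation ratio.

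### 1.1 Related Work

**Submodular path planning.** Chekuri and Pál [3] approximate the best walk within a logarithmic factor in quasi-polynomial time. Belgi and Nutov [1] reach this ratio in polynomial time, building on the history exchanges of Hajiaghayi and Yun [6]. An exchange replaces a history by another with the same endpoint and pays for the part after their common prefix. Our Lemma 1 uses a randomized form of this accounting. These algorithms plan for a fixed reward in a known deterministic graph. In that setting, the ratio of [1] is better than our polynomial-time ratio.

**Submodular RL.** Under stochastic dynamics, Wang et al. [20] obtain ratio $O(H)$. The policy-gradient and semi-gradient methods of [13, 5] have guarantees under bounded curvature or special dynamics. Rohwedder and Zenklusen [14] obtain ratio $O(H^\varepsilon)$ in polynomial time and $O(\log H)$ in quasi-polynomial time, given the model and a value oracle. Their work is the closest to ours. They also bound the reward by a linear function built from paths conditioned on their endpoints, and our stack graph is a variant of their hierarchical memory. We estimate such a bound from played trajectories, and we reach a polylogarithmic ratio while remembering a single past state.

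**Submodular MARL.** Chen et al. [4] learn unknown dynamics with ratio $2$, for time-additive rewards given by an oracle. For trajectory rewards and a known model, the ratio in [22] is $(2-c_m)/(1-c_m)$, where $c_m$ is the pre-window curvature. Our passage from one agent to a team follows the valid utility argument of Vetta [18] and its extension to no-regret play [2].

**Online learning and credit assignment.** Bandit algorithms for submodular rewards are known under assignment and partition constraints [16, 19], where one choice does not restrict the next. Our update is mirror descent over occupancy measures in a confidence set [15, 10], with a logarithmic barrier as in [11]. Our policies are built from options [17]. Harutyunyan et al. [8] use hindsight probabilities to assign credit for additive rewards.

We know of no earlier learner with polynomial sample complexity and a polylogarithmic ratio for general monotone submodular rewards under stochastic dynamics, even for one agent and a fixed reward.

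### 1.2 Contributions

1. We introduce hindsight credit. It turns the rewards observed under one policy into an upper bound on every trajectory (Lemma 1), and it inflates the return of that policy by only a polylogarithmic factor (Proposition 1).
2. We develop Hindsight Credit Policy Optimization (HCPO), a polynomial-time independent learner with a polylogarithmic ratio and $\sqrt K$ regret (Theorem 2). If agents can switch off their sensors, the team's total return suffices as feedback (Corollary 1).
3. We prove that quasi-polynomially many episodes allow no ratio $o(\log H/\log\log H)$ (Theorem 1), and that HCPO with more memory matches this bound (Theorem 3).

## 2 Problem Setting

We fix notation, recall the model, and then describe the learning protocol and an example.

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. For a set function $F$, let $\Delta_F(X\mid B)=F(X\cup B)-F(B)$. We call $F$ *monotone submodular* if $F(\emptyset)=0$ and $\Delta_F(X\mid B)\ge\Delta_F(X\mid B')\ge0$ whenever $B\subseteq B'$. Ratio $\alpha$ means a $1/\alpha$ fraction of the optimum. The notation $\tilde O$ hides a factor $\iota=\ln(2H|\mathcal S||\mathcal A|K)$.

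### 2.2 Submodular Multi-Agent MDP

There are $N$ agents, a horizon $H\ge2$, and finite local state and action spaces $\mathcal S$ and $\mathcal A$. Agent $i$ starts in a fixed state $s_{i,0}$. Given the joint history and actions, the agents move independently according to $s_{i,t+1}\sim P_{i,t}(\cdot\mid s_{i,t},a_{i,t})$. The random initial states of [22] are obtained by prepending one step.

A *visit* is an element of $\mathcal V=[H]\times\mathcal S$. The trajectory of agent $i$ is $\tau_i=\{(t,s_{i,t}):t\in[H]\}$. Its visit at time $t$ is $\tau_{i,t}$, and its first $t$ visits form $\tau_{i,1:t}$. We write $\boldsymbol\tau$ for the union of all trajectories and $\boldsymbol\tau_{-i}$ for the union over agents other than $i$. The class $\boldsymbol\Pi_H$ contains all joint policies, which may depend on the full history of all agents.

### 2.3 Learning Protocol

The agents play $K$ episodes without knowing the dynamics. Before episode $k$, an adversary who has seen the earlier episodes picks a monotone submodular $F_k$ that is at most $1$ on joint trajectories. The agents then act, using independent private randomness.

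Agent $i$ observes its own states and rewards $\hat R^k_{i,1},\dots,\hat R^k_{i,H}$, with $\sum_t|\hat R^k_{i,t}|\le1$. The rewards may be noisy. Let $R^k_{i,t}$ be their means given the earlier episodes, $F_k$, and the agents' runs in episode $k$. We assume

$$R^k_{i,t}\ \ge\ \Delta_{F_k}\big(\tau^k_{i,t}\mid\tau^k_{i,1:t-1}\cup\boldsymbol\tau^k_{-i}\big),\tag{1}$$

$$\sum_{i,t}R^k_{i,t}\ \le\ F_k(\boldsymbol\tau^k).\tag{2}$$

**Remark 1.** Order the visits by time, breaking ties by agent, and pay each visit its marginal gain over the earlier ones. Then (1) holds by submodularity and (2) holds with equality. For $N=1$, the agent simply observes how much its return grows at each step.

**Problem statement.** Let $J_k(\boldsymbol\pi)=\mathbb E_{\boldsymbol\tau\sim\boldsymbol\pi}[F_k(\boldsymbol\tau)]$. We seek a small ratio $\alpha$ for which

$$\mathrm{Reg}_\alpha(K)=\max_{\boldsymbol\pi^*\in\boldsymbol\Pi_H}\ \mathbb E\sum_{k=1}^K\Big(\frac1\alpha J_k(\boldsymbol\pi^*)-F_k(\boldsymbol\tau^k)\Big)$$

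is sublinear in $K$ and polynomial in the other parameters.

### 2.4 Traffic-Monitoring Example

In the example of [22], aerial vehicles monitor roads whose importance drops to zero when monitored and then recovers. The feedback of Remark 1 is the current importance of the roads that a vehicle monitors, with simultaneous observations credited to one vehicle. Our protocol lets the importances be unknown and change from day to day. It also covers roads that never recover, for which $c_m=1$ for every $m<H$.

## 3 Hardness and Hindsight Credit

We first show that the ratio must grow with the horizon. We then introduce the credit assignment behind our upper bounds.

### 3.1 Statistical Hardness

The known hardness of submodular RL is computational [13]. The following obstruction holds with unlimited computation.

**Theorem 1.** *For all integers $d,n\ge2$, there are a deterministic single-agent MDP with $H=(dn)^d$ and $|\mathcal S|=|\mathcal A|=(6d)^d$, and a random monotone submodular $F:2^{\mathcal V}\to[0,1]$, with the following properties. The optimal return is always at least $1/3$. If $F_k=F$ for all $k$, then every learner has expected return at most*

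$$\frac2{d+2}+KH2^{-n}$$

*in each of the first $K$ episodes. This holds even if the learner knows the dynamics and sees $F$ on all subsets of each trajectory it plays.*

*Proof sketch.* We hide a good trajectory in $d$ nested levels of choices. Feedback reveals nothing until a trajectory guesses many hidden choices at once. Appendix A gives the proof.

Suppose that $\mathrm{Reg}_\alpha(K)\le Q\sqrt K$, where $\log Q\le\log^C(H|\mathcal S||\mathcal A|)$ for a fixed positive integer $C$. Take $n=d^{C+1}$ and $K=\lceil dQ\rceil^2$. Then $\log(KH)=O((d\log d)^C)$, so $KH2^{-n}\le1/d$ for large $d$. Theorem 1 gives $1/(3\alpha)\le4/d$. Hence

$$\alpha=\Omega(\log H/\log\log H).\tag{3}$$

### 3.2 Hindsight Credit

Each agent splits its episode into segments whose lengths it chooses. The endpoints of the segments are called checkpoints.

**Definition 1 (Checkpoint graph).** Each node $v$ of a checkpoint graph carries a time $t(v)$ and a state $s(v)$. The only node at time $0$ is $v_0$, which carries the start state. Each node $u$ with $t(u)<H$ has a nonempty set of allowed *durations* $h\in[H-t(u)]$. For each allowed $h$ and each $s'\in\mathcal S$, exactly one arc leads from $u$ to a node carrying $(t(u)+h,s')$. The number of arcs is $M$.

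A *duration rule* assigns an allowed duration to each node before time $H$. Under such a rule, every trajectory traces a path in the graph.

A *flow* $y$ is a unit flow from $v_0$ to the nodes at time $H$. It defines a Markov chain that leaves each node along an arc $b$ with probability proportional to $y_b$. This chain traverses $b$ with probability $y_b$. Let $y(v)$ be the probability that it reaches $v$. Let $y(e,v)$ be the probability that it reaches $v$ having traversed the arc $e$, possibly as its last arc.

**Definition 2 (Hindsight credit).** Fix a slack $\theta\in[3/4,1]$ and let $\zeta=1/(2MH)$. For arcs $e$ and $b=(u,v)$, define

$$G_y(e,v)=\frac{y(e,v)}{y(v)},\qquad W_y(e,b)=\Big(\theta\,G_y(e,v)-G_y(e,u)-(1-\theta)\zeta\Big)_+,$$

$$\omega_y(e,b)=\frac{y_b\,W_y(e,b)}{y_e}.$$

Quotients with denominator zero are zero.

Thus $W_y(e,b)$ is positive when $e$ is noticeably more likely in hindsight at the head of $b$ than at its tail. The number $\omega_y(e,b)$ is the share of the reward earned on $e$ that is credited to $b$. Since $y_b\le y(v)$, and a path has at most $H$ arcs,

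$$W_y(e,b)\le G_y(e,v),\qquad\sum_eG_y(e,v)\le H,\qquad0\le\omega_y(e,b)\le1.\tag{4}$$

**Definition 3.** For $\Gamma,\Lambda\ge1$, a checkpoint graph with slack $\theta$ is a *$(\Gamma,\Lambda)$-graph* if the following hold.

- **(G1)** There are $\Gamma$ duration rules and a tree on $\{0,\dots,H\}$ with parents $p(t)<t$, whose depths satisfy $\theta^{\mathrm{dep}(t)}\ge3/4$. Every trajectory $O$ has nodes $v_1,\dots,v_H$ carrying its visits such that each $b_t(O)=(v_{p(t)},v_t)$ is an arc traced by $O$ under one of the rules.
- **(G2)** For every flow $y$ and arc $e$, we have $\sum_b\omega_y(e,b)\le\Lambda$.

In the *dyadic graph*, the nodes are $v_0$ and the visits. The durations at time $t$ are the powers of two that divide $t$ and are at most $H-t$. The *stack graph of depth $d$*, defined in Appendix B.2, has unit durations and nodes that store several past states.

**Proposition 1.** *Let $L=\lfloor\log_2H\rfloor+1$.*

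*(i) The dyadic graph has $M\le2H|\mathcal S|^2$. With $\theta=1-1/(4L)$, it is an $\big(L,\ 1+2L\ln(1+2MH)\big)$-graph.*

*(ii) The stack graph of depth $d$ has $M\le H|\mathcal S|^{dH^{1/d}+1}$. With $\theta=1$, it is a $(1,d+1)$-graph.*

*Proof sketch.* Read backward in time, the hindsight probability of an arc is a martingale. In the dyadic graph, the slack makes the credit quadratic in the increments of this martingale, and an entropy bounds their sum. In the stack graph, the martingale changes at only $d+1$ times. See Appendix B.

## 4 Algorithms and Analysis

We describe the policies, derive an additive upper bound on the reward, and then optimize this bound online. Every agent runs the same procedure, so we omit its index where possible.

### 4.1 Checkpoint Policies

At a node $u$, a *checkpoint policy* draws a duration $h$ from a distribution that depends only on $u$. For the next $h$ steps, it draws actions depending only on $u$, $h$, the time and the current state. It then moves to the node determined by the state it has reached. In the dyadic graph, such a policy remembers one past state. The arcs it traverses form a Markov chain, so they are described by a flow.

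Before episode $k$, let $n$ be the number of observed transitions from $(t,s,a)$, and let $\hat P^k_t(\cdot\mid s,a)$ be their empirical distribution. Set

$$\beta_k(t,s,a)=\min\big\{2,\sqrt{2(|\mathcal S|+3\iota)/n}\big\}.$$

If $n=0$, use the uniform distribution and $\beta_k=2$.

A *plan* consists of numbers $x(u,h,t,s,a,s')\ge0$ for $t(u)\le t<t(u)+h$. Omitted trailing arguments are summed over. A plan must satisfy four constraints.

1. $x(u,h,t(u),s)=0$ for $s\ne s(u)$.
2. $x(u,h,t+1,s')=\sum_{s,a}x(u,h,t,s,a,s')$ whenever $t+1<t(u)+h$.
3. The numbers $y_b=\sum_{s,a}x(u,h,t(u)+h-1,s,a,s')$, where $b$ is the arc given by $(u,h,s')$, form a flow.
4. $\big\|x(u,h,t,s,a,\cdot)-x(u,h,t,s,a)\,\hat P^k_t(\cdot\mid s,a)\big\|_1\le\beta_k(t,s,a)\,x(u,h,t,s,a)$.

Let $\mathcal Y_k$ be the polytope of flows of plans. It is nonempty, since any checkpoint policy run under $\hat P^k$ gives a plan. The *policy of a plan* draws $h$ proportionally to $x(u,h,t(u),s(u))$ and $a$ proportionally to $x(u,h,t,s,a)$. It draws uniformly when all the weights vanish.

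### 4.2 Hindsight Objective

Fix a checkpoint policy, and let $z$ be its flow under the true dynamics. When a run traverses $e=(u,v)$, let $\sigma_e$ be its visits at times $t(u)+1,\dots,t(v)$, and let $\sigma_{<e}$ be its earlier visits.

**Lemma 1.** *Assume (G1). Let $f$ be monotone submodular, and let $r_e\in[0,1]$ satisfy*

$$z_e\,r_e\ \ge\ \mathbb E\big[\mathbf 1\{e\text{ is traversed}\}\,\Delta_f(\sigma_e\mid\sigma_{<e})\big]\tag{5}$$

*for every arc $e$. For $b=(u,v)$, define*

$$g_b=\sum_er_e\,W_z(e,b)+\mathbf 1\{z(v)=0\}.\tag{6}$$

*Then every trajectory $O$ with $f(O)\le1$ satisfies $f(O)\le4\sum_{t=1}^Hg_{b_t(O)}$.*

*Proof sketch.* For each visit of $O$, draw a past of the policy conditioned on ending at that visit. The union of these pasts covers $O$. We couple them to share long prefixes, so that they form a tree. Submodularity bounds the value of this tree by marginal gains that the policy itself observes, and $W_z$ bounds how often each arc appears in it. See Appendix C.

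### 4.3 Independent Policy Optimization

Set $\xi=1/K$ and $\eta=1/(22H\sqrt K)$. Let $\Psi(y)=-\sum_b\ln(y_b+\xi)$, with Bregman divergence $D_\Psi$.

> **Algorithm 1: HCPO (run separately by each agent)**
>
> Let $y^1$ minimize $\Psi$ over $\mathcal Y_1$. For $k=1,\dots,K$:
>
> 1. Take a plan $x^k$ with flow $y^k$, and play its policy.
> 2. For each traversed arc $e=(u,v)$, set $\hat\rho^k_e=\sum_{t(u)<t\le t(v)}\hat R^k_t$. Set $\hat\rho^k_e=0$ for all other arcs.
> 3. Set $\varepsilon_k=\min\big\{1,\ \sum_{u,h,t,s,a}x^k(u,h,t,s,a)\,\beta_k(t,s,a)\big\}$.
> 4. For each arc $b$, set
> $$\hat g^k_b=\frac{\sum_e\omega_{y^k}(e,b)\,\hat\rho^k_e+H(9\varepsilon_k+\xi)}{y^k_b+\xi}.$$
> 5. Update the transition counts. Let $y^{k+1}$ maximize $\eta\langle\hat g^k,y\rangle-D_\Psi(y,y^k)$ over $y\in\mathcal Y_{k+1}$.

The computation time is polynomial in $M$, $H$, $|\mathcal S|$, $|\mathcal A|$ and $K$ (Appendix D.5).

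**Proposition 2.** *Suppose that (1) holds and every agent runs HCPO on a $(\Gamma,\Lambda)$-graph with $M$ arcs. Then, for every $\boldsymbol\pi^*\in\boldsymbol\Pi_H$,*

$$\mathbb E\sum_kJ_k(\boldsymbol\pi^*)\le\mathbb E\sum_k\Big(F_k(\boldsymbol\tau^k)+4\Gamma\Lambda\sum_{i,t}R^k_{i,t}\Big)+\tilde O\big(\Gamma NMH^3|\mathcal S|\sqrt{|\mathcal A|K}\big).$$

*Proof sketch.* Submodularity splits the optimality gap across agents, and Lemma 1 bounds each part by a linear function of a fixed flow. The vector $\hat g^k$ estimates this function optimistically. Mirror descent lets us replace the fixed flow by the played flow, at which (G2) bounds the function by the collected rewards. Appendix D gives the proof.

Under (2), Proposition 2 gives the ratio $\alpha=1+4\Gamma\Lambda$. Substituting the two graphs of Proposition 1 proves our main results.

**Theorem 2.** *If every agent runs HCPO on the dyadic graph, then for some $\alpha=O(\log^2H\,\log(|\mathcal S|H))$,*

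$$\mathrm{Reg}_\alpha(K)=\tilde O\big(NH^4|\mathcal S|^3\sqrt{|\mathcal A|K}\big).$$

*The computation time of each agent is polynomial in $H$, $|\mathcal S|$, $|\mathcal A|$ and $K$.*

The ratio does not depend on $N$, $K$ or the reward. For a fixed reward with optimal return $J^*$, the joint policy of a uniformly random episode has expected return at least $J^*/\alpha-\epsilon$ after $\mathrm{poly}(N,H,|\mathcal S|,|\mathcal A|,1/\epsilon)$ episodes.

**Theorem 3.** *If every agent runs HCPO on the stack graph of depth $d\ge1$, then*

$$\mathrm{Reg}_{4d+5}(K)=\tilde O\big(NH^4|\mathcal S|^{dH^{1/d}+2}\sqrt{|\mathcal A|K}\big).$$

For large $H$, the choice $d=\lceil\log H/\log\log H\rceil$ makes the computation time and the coefficient of $\sqrt K$ quasi-polynomial. Together with (3), this shows that the best ratio learnable with quasi-polynomial resources is $\Theta(\log H/\log\log H)$.

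Individual rewards are unnecessary when agents can stop collecting.

**Corollary 1.** *Suppose that each agent can switch off its sensor, after which its visits are not counted. Suppose also that the only reward feedback is the value of $F_k$ on all counted visits, which is the team's return. Then Theorem 2 holds with the ratio doubled and the regret multiplied by $O(H)$.*

Appendix D.6 gives the proof.

## 5 Conclusion

Hindsight credit lets independent agents learn general monotone submodular trajectory rewards within a polylogarithmic ratio, with polynomial time and samples. With quasi-polynomial resources it attains the optimal order of the ratio. For polynomial resources, a gap remains between Theorem 2 and (3). We also leave open whether the team's return suffices without a sensor switch. The results are theoretical, and we have not optimized the constants or the polynomial in the regret.

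## References

[1] A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

[2] A. Blum, M. Hajiaghayi, K. Ligett and A. Roth. Regret minimization and the price of total anarchy. STOC, 2008.

[3] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. FOCS, 2005.

[4] W. Chen, C. Qian, S. Xing, Y. Zhou and V. Crawford. Multi-agent reinforcement learning with submodular reward. arXiv:2603.06810, 2026.

[5] R. De Santi, M. Prajapat and A. Krause. Global reinforcement learning: beyond linear and convex rewards via submodular semi-gradient methods. ICML, 2024.

[6] M. Hajiaghayi and C. Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.

[7] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. STOC, 2003.

[8] A. Harutyunyan et al. Hindsight credit assignment. NeurIPS, 2019.

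[9] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.

[10] C. Jin, T. Jin, H. Luo, S. Sra and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML, 2020.

[11] C.-W. Lee, H. Luo, C.-Y. Wei and M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.

[12] V. Mirrokni, M. Schapira and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC, 2008.

[13] M. Prajapat, M. Mutný, M. Zeilinger and A. Krause. Submodular reinforcement learning. ICLR, 2024.

[14] L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

[15] A. Rosenberg and Y. Mansour. Online convex optimization in adversarial Markov decision processes. ICML, 2019.

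[16] M. Streeter, D. Golovin and A. Krause. Online learning of assignments. NeurIPS, 2009.

[17] R. Sutton, D. Precup and S. Singh. Between MDPs and semi-MDPs: a framework for temporal abstraction in reinforcement learning. Artificial Intelligence, 1999.

[18] A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. FOCS, 2002.

[19] Z. Wan, J. Zhang, W. Chen, X. Sun and Z. Zhang. Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits. ICML, 2023.

[20] R. Wang, H. Zhang, D. Chaplot, D. Garagić and R. Salakhutdinov. Planning with submodular objective functions. arXiv:2010.11863, 2020.

[21] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Laboratories technical report, 2003.

[22] Y. Zolfimoselo, N. Geroliminis and M. Kamgarpour. Cooperative multi-agent reinforcement learning with submodular trajectory rewards. arXiv:2611.04774, 2026.

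# Appendix

## A Proof of Theorem 1

The construction hides a solution in a smooth submodular function, in the spirit of [12], and nests the resulting gadget, in the spirit of [7].

*Dynamics.* Let $B=dn$ and $m=6d$. A gadget of height $0$ is one visit. A gadget of height $l\ge1$ has $B$ consecutive slots, each holding $m$ parallel gadgets of height $l-1$, called its children. A trajectory crosses it by choosing one child in each slot. The MDP is a gadget of height $d$.

Formally, identify the times with tuples $(j_1,\dots,j_d)\in[B]^d$ in lexicographic order, and let $\mathcal S=\mathcal A=[m]^d$. An action overwrites coordinate $l$ of the state exactly when the step changes $(j_1,\dots,j_l)$. The first action overwrites all coordinates.

*Reward.* In every slot of every gadget, declare one child *secret*, independently and uniformly. Define

$$\psi(x)=\begin{cases}\exp(-x),&0\le x\le1/d,\\ \exp(-1/d)\,(1+1/d-x),&1/d\le x\le1.\end{cases}$$

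This function is positive and convex, and $\psi'\le-\exp(-1/d)$.

For a gadget $\gamma$ of height $0$, let $F_\gamma(X)$ indicate whether its visit lies in $X$. For positive height, let

$$F_\gamma=1-\psi(U_\gamma)\exp(-V_\gamma),$$

where $U_\gamma$ is $1/B$ times the sum of $F_{\gamma'}$ over the secret children $\gamma'$, and $V_\gamma$ is $1/B$ times the sum over the other children. The reward $F$ is the function of the top gadget.

By induction, each $F_\gamma$ is monotone submodular with values in $[0,1]$. Indeed, a convex decreasing function of a monotone submodular function is nonincreasing and supermodular. This applies to $\phi_1=\psi(U_\gamma)$ and $\phi_2=\exp(-V_\gamma)$. The marginal gain of a visit $x$ given $X$ is

$$\big(\phi_1(X)-\phi_1(X+x)\big)\phi_2(X)+\phi_1(X+x)\big(\phi_2(X)-\phi_2(X+x)\big).$$

Every factor is nonnegative and nonincreasing in $X$, as required.

*Optimal return.* On the trajectory that always chooses the secret child, $V_\gamma=0$ in every gadget it crosses. Since $1-\psi(x)\ge\exp(-1/d)\,x$, its value is at least $\exp(-1)>1/3$.

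*Return of a learner.* Define $F^0$ in the same way, with $\exp(-x)$ in place of $\psi(x)$. It does not depend on the secrets. Every trajectory has $F^0$-value $\nu_d$, where $\nu_0=1$ and $\nu_l=1-\exp(-\nu_{l-1})$. The inequality $1-\exp(-x)\le2x/(2+x)$ gives $1/\nu_l\ge1/\nu_{l-1}+1/2$. Hence $\nu_d\le2/(d+2)$.

Call a trajectory *revealing* if it chooses at least $n$ secret children in some gadget. If it is not revealing, then $U_\gamma\le n/B=1/d$ on all its subsets, for every $\gamma$. By induction on the height, $F=F^0$ on these subsets. A fixed trajectory crosses at most $H$ gadgets of positive height, so it is revealing with probability at most

$$H\binom Bn m^{-n}\le H(3d/m)^n=H2^{-n}.$$

Run the learner on $F^0$. Its $K$ trajectories are independent of the secrets, so none is revealing with probability at least $1-KH2^{-n}$. On this event, its run on $F$ with the same randomness is identical, and every return equals $\nu_d$. Otherwise the returns are at most $1$. ∎

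## B Proof of Proposition 1

### B.1 The Dyadic Graph

There are at most $|\mathcal S|^2H/2^\ell$ arcs of duration $2^\ell$, so $M\le2H|\mathcal S|^2$.

*Property (G1).* For $0\le\ell<L$, rule $\ell$ chooses duration $2^\ell$ when allowed and $1$ otherwise. Let $p(t)=t-2^\ell$, where $2^\ell$ is the largest power of two dividing $t$. Rule $\ell$ then jumps from time $p(t)$ to time $t$. The depth of $t$ is its number of binary ones, which is at most $L$. Finally, $\theta^L\ge3/4$ by Bernoulli's inequality.

*Property (G2).* Fix $y$ and an arc $e$ with $y_e>0$, and write $q(v)=G_y(e,v)$. Set $q_e=1$, and set $q_b=q(u)$ for every other arc $b=(u,v)$. By the Markov property, every $v\ne v_0$ satisfies

$$\sum_{b=(u,v)}y_b\,\big(q_b-q(v)\big)=0.\tag{7}$$

Let $\varphi(x)=(x+\zeta)\ln(1+x/\zeta)-x$ on $[0,1]$. Then $\varphi\ge0$, $\varphi(0)=0$, $\varphi''(x)=1/(x+\zeta)$ and $\varphi(1)\le\ln(1+1/\zeta)$. Let

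$$D_\varphi(x,x')=\varphi(x)-\varphi(x')-\varphi'(x')(x-x')\ge0.$$

By (7), the linear terms cancel in the following sum. Since $q$ vanishes at the tail of $e$,

$$\sum_{b=(u,v)}y_bD_\varphi(q_b,q(v))=y_e\varphi(1)+\sum_{b=(u,v)}y_b\big(\varphi(q(u))-\varphi(q(v))\big)\le y_e\varphi(1).\tag{8}$$

The inequality holds because flow conservation and $q(v_0)=0$ reduce the last sum to $-\sum_{t(v)=H}y(v)\varphi(q(v))$.

Consider $b=(u,v)\ne e$, and let $\delta=q(v)-q(u)$. If $\delta\le0$, then $W_y(e,b)=0$. Otherwise, the inequality $(\delta-x)_+\le\delta^2/(4x)$ for $x>0$ gives

$$W_y(e,b)=\Big(\delta-\frac{q(v)+\zeta}{4L}\Big)_+\le\frac{L\delta^2}{q(v)+\zeta}\le2L\,D_\varphi(q(u),q(v)).$$

The last step uses $\varphi''\ge1/(q(v)+\zeta)$ on $[q(u),q(v)]$. Together with $W_y(e,e)\le1$ and (8), this yields

$$\sum_by_bW_y(e,b)\le y_e\big(1+2L\ln(1+1/\zeta)\big).\qquad∎$$

### B.2 The Stack Graph

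Let $B=\lceil H^{1/d}\rceil$. For $t\in[H]$, let $t^-=t-B^j$, where $B^j$ is the largest power of $B$ dividing $t$. This operation decrements the lowest nonzero digit of $t$ in base $B$. Define $I(0)=\{0\}$ and $I(t)=I(t^-)\cup\{t\}$. Repeating the operation from $t-1=t^-+(B^j-1)$ reaches $t^-$, so $I(t^-)\subseteq I(t-1)$.

A node at time $t$ assigns a state to each time in $I(t)$, with the start state at time $0$. All durations are $1$. An arc into time $t$ keeps the states at the times $I(t^-)$ and adds the new state. Thus the node at time $t$ of any path is the restriction of its state sequence to $I(t)$.

For $t<H$, the number of nonzero times in $I(t)$ is the digit sum of $t$, which is at most $d(B-1)\le dH^{1/d}$. This gives the bound on $M$. Property (G1) holds with one rule and $p(t)=t-1$.

For (G2), let $e$ end at time $t_e$, and let $b=(u,v)$ end at time $t$, with $y_b>0$. There are three cases.

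- If $t<t_e$, then $G_y(e,v)=0$, so $W_y(e,b)=0$.
- If $t_e\le t^-$, then all paths through $u$ or $v$ use the same node $v'$ at time $t^-$. The Markov property gives $G_y(e,u)=G_y(e,v')=G_y(e,v)$, so $W_y(e,b)=0$.
- Otherwise $t^-<t_e\le t$. There is at most one such $t$ for each $j\in\{0,\dots,d\}$.

For each time $t$ of the last kind, the arcs ending at $t$ contribute at most $\sum_{t(v)=t}y(v)G_y(e,v)=y_e$ to $\sum_by_bW_y(e,b)$. ∎

## C Analysis of the Hindsight Objective

### C.1 Two Standard Facts

**Lemma 2.** *If $f$ is monotone submodular and a random set $X$ contains each element of $O$ with probability at least $1/2$, then $\mathbb Ef(X)\ge f(O)/2$.*

*Proof.* Enumerate $O$ as $o_1,o_2,\dots$. Then

$$f(X)\ge f(X\cap O)\ge\sum_j\mathbf 1\{o_j\in X\}\,\Delta_f(o_j\mid o_1,\dots,o_{j-1}).$$

Take expectations. ∎

In a finite rooted tree, write $w\preceq w'$ if $w'$ lies in the subtree of $w$.

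**Lemma 3.** *Any two random vertices $Y,Y'$ of a finite rooted tree can be coupled so that, for every vertex $w$,*

$$\Pr[w\preceq Y,\ w\not\preceq Y']\le\big(\Pr[w\preceq Y]-\Pr[w\preceq Y']\big)_+.$$

*Proof.* Process the vertices from the leaves to the root. At $w$, match as much as possible of the unmatched mass of the two distributions inside the subtree of $w$. The total mass matched inside this subtree is then $\min\{\Pr[w\preceq Y],\Pr[w\preceq Y']\}$. After the root, all mass is matched, and the matching is the required coupling. ∎

### C.2 Proof of Lemma 1

Let $v_t$ be the nodes of $O$ from (G1), and write $b_t=b_t(O)$, $G=G_z$ and $W=W_z$.

*Step 1 (conditional pasts).* A *record* is a sequence $w=(e_1,\sigma_1,\dots,e_j,\sigma_j)$ of arcs and their visits with which a run begins with positive probability $\mu(w)$. Under the prefix order, the records form a tree rooted at the empty record. For nonempty $w$, let $e(w)=e_j$ and $\delta(w)=\Delta_f(\sigma_j\mid\sigma_1\cup\dots\cup\sigma_{j-1})$. Assumption (5) reads

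$$\sum_{w:\,e(w)=e}\mu(w)\,\delta(w)\le z_er_e.\tag{9}$$

Let $Y_0$ be the empty record, and let $Y_t$ be empty whenever $z(v_t)=0$. For the other $t\ge1$, with probability $\theta^{\mathrm{dep}(t)}$ let $Y_t$ be the record of a run up to $v_t$, conditioned on reaching $v_t$. With the remaining probability, let $Y_t$ be empty.

The continuation of a run after a record depends only on the record's last node. Hence, for nonempty $w$ with $e=e(w)$,

$$\Pr[w\preceq Y_t]=\frac{\mu(w)}{z_e}\,\theta^{\mathrm{dep}(t)}\,G(e,v_t).\tag{10}$$

*Step 2 (coupling).* In increasing order of $t$, draw $Y_t$ given $Y_{p(t)}$ from the coupling of Lemma 3. Define

$$n_e=\sum_{t=1}^H\big(\theta\,G(e,v_t)-G(e,v_{p(t)})\big)_+.$$

Suppose that a nonempty $w$ is a prefix of some $Y_t$. Following parents from $t$ to $0$, we find a time $t'$ with $w\preceq Y_{t'}$ and $w\not\preceq Y_{p(t')}$. A union bound, Lemma 3 and (10) therefore give

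$$\Pr[w\preceq Y_t\text{ for some }t]\le\frac{\mu(w)}{z_{e(w)}}\,n_{e(w)}.\tag{11}$$

Telescoping along the ancestors of $t$, with $G(e,v_0)=0$, also gives

$$\Pr[Y_t\text{ contains }e]=\theta^{\mathrm{dep}(t)}G(e,v_t)\le n_e.\tag{12}$$

*Step 3 (discarding rare arcs).* Call $e$ *heavy* if $n_e\ge1/(4M)$. By the definition of $W$,

$$n_e\le\sum_tW(e,b_t)+H(1-\theta)\zeta\le\sum_tW(e,b_t)+\frac1{8M}.$$

Thus every heavy arc satisfies

$$n_e\le2\sum_tW(e,b_t).\tag{13}$$

Let $\mathcal U$ be the set of nonempty records that are prefixes of some $Y_t$ and contain only heavy arcs. Let $X$ be the union of their visits.

If $z(v_t)>0$, then $Y_t$ ends at $v_t$ with probability at least $3/4$. By (12), it contains an arc that is not heavy with probability at most $1/4$. So $X$ contains the visit of $O$ at time $t$ with probability at least $1/2$. Apply Lemma 2 to these visits. Each remaining visit of $O$ adds at most $f(O)\le1$, so

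$$f(O)\le2\,\mathbb Ef(X)+\sum_t\mathbf 1\{z(v_t)=0\}.\tag{14}$$

*Step 4 (value of the tree).* Build $X$ by adding the last segments of the records in $\mathcal U$, shortest records first. Every nonempty prefix of a record in $\mathcal U$ also lies in $\mathcal U$. By submodularity, the last segment of $w$ therefore adds at most $\delta(w)$. Using (11), (9) and (13) in turn,

$$\mathbb Ef(X)\le\sum_w\Pr[w\in\mathcal U]\,\delta(w)\le\sum_{e\text{ heavy}}r_en_e\le2\sum_t\sum_er_eW(e,b_t).$$

Substituting into (14) proves the lemma. ∎

## D Analysis of Independent Policy Optimization

Let $\mathbb E_k$ denote expectation given the earlier episodes and $F_k$. Under this conditioning, the runs of the agents in episode $k$ are independent.

For a fixed agent, let $z^k$ be the flow of its policy in episode $k$ under the true dynamics. Let $\mathcal E_k$ be the event that $\|\hat P^k_t(\cdot\mid s,a)-P_t(\cdot\mid s,a)\|_1\le\beta_k(t,s,a)$ for all $(t,s,a)$. Let $\mathcal E=\bigcap_{k\le K+1}\mathcal E_k$.

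The empirical distribution of $n$ independent samples on $\mathcal S$ has $\ell_1$ error at least $\beta$ with probability at most $2^{|\mathcal S|}\exp(-n\beta^2/2)$ [21]. A union bound over $(t,s,a)$ and $n\le K$ gives $\Pr[\mathcal E^c]\le K^{-2}$.

### D.1 Proof of Proposition 2

*Step 1 (splitting the gap across agents).* Let $\boldsymbol\tau^*\sim\boldsymbol\pi^*$ be independent of the play. Define the monotone submodular functions

$$f_{i,k}(X)=\mathbb E_k\big[\Delta_{F_k}(X\mid\boldsymbol\tau^k_{-i})\big].$$

They satisfy $f_{i,k}(\tau^*_i)\le F_k(\boldsymbol\tau^*)\le1$. Monotonicity and submodularity give

$$F_k(\boldsymbol\tau^*)\le F_k(\boldsymbol\tau^k)+\sum_i\Delta_{F_k}(\tau^*_i\mid\boldsymbol\tau^k)\le F_k(\boldsymbol\tau^k)+\sum_i\Delta_{F_k}(\tau^*_i\mid\boldsymbol\tau^k_{-i}).$$

Therefore

$$J_k(\boldsymbol\pi^*)\le\mathbb E_kF_k(\boldsymbol\tau^k)+\sum_i\mathbb E_{\boldsymbol\tau^*}f_{i,k}(\tau^*_i).\tag{15}$$

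From now on, fix an agent $i$.

*Step 2 (a fixed comparator flow).* Choose one of the $\Gamma$ duration rules uniformly, and let $\tau^*_i$ trace its path. Let $x^*(u,h,t,s,a,s')$ be the probability that this path leaves $u$ with duration $h$ and agent $i$ makes the transition $(s,a,s')$ at time $t$.

The first three constraints of a plan hold by construction. Call the resulting flow $y^*$. Whether the path leaves $u$ with duration $h$ is determined by time $t(u)\le t$. The dynamics are decoupled, so

$$x^*(u,h,t,s,a,s')=x^*(u,h,t,s,a)\,P_{i,t}(s'\mid s,a).$$

Hence $y^*\in\mathcal Y_k$ on $\mathcal E_k$.

Let $\rho^k_e=\mathbb E_k\hat\rho^k_e$ and $r^k_e=\rho^k_e/z^k_e$. By (1) and the bound on the feedback, $0\le\rho^k_e\le z^k_e$. Sum (1) over the times of $e$ and use the independence of the runs. This shows that $r^k$ satisfies (5) for $f_{i,k}$.

Let $g^k\ge0$ be the corresponding vector (6). The arcs $b_t(\tau^*_i)$ are distinct, and each is traced under at least one rule. Lemma 1 therefore gives

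$$\mathbb E_{\boldsymbol\tau^*}f_{i,k}(\tau^*_i)\le4\Gamma\,\langle g^k,y^*\rangle.\tag{16}$$

*Step 3 (passing to the played flow).* We use three lemmas, proved below.

**Lemma 4.** *On $\mathcal E_k$, the path distributions of $y^k$ and $z^k$ are within total variation distance $\varepsilon_k$. Moreover, $\mathbb E\sum_k\varepsilon_k=O(H^2|\mathcal S|\sqrt{|\mathcal A|K\iota})$.*

**Lemma 5.** *On $\mathcal E_k$, we have $\mathbb E_k\hat g^k_b\ge g^k_b$ for every arc $b$.*

**Lemma 6.** *$\mathbb E\sum_k\langle\hat g^k,y^*-y^k\rangle=O(HM\sqrt K\,\iota+H^2)$.*

The vector $\mathbb E_k\hat g^k$ is always nonnegative, and the left side of (16) is at most $1$. So Lemma 5 gives

$$\mathbb E_{\boldsymbol\tau^*}f_{i,k}(\tau^*_i)\le4\Gamma\,\mathbb E_k\langle\hat g^k,y^*\rangle+\mathbf 1\{\mathcal E_k^c\}.\tag{17}$$

*Step 4 (bounding the credit by the return).* Since $y^k_b/(y^k_b+\xi)\le1$ and $\rho^k\ge0$, property (G2) gives

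$$\mathbb E_k\langle\hat g^k,y^k\rangle\le\Lambda\sum_e\rho^k_e+MH(9\varepsilon_k+\xi).\tag{18}$$

The traversed arcs partition the times, so $\sum_e\rho^k_e=\mathbb E_k\sum_tR^k_{i,t}$. Sum (17) over $k$ and take expectations. Then apply Lemma 6, (18) and Lemma 4 to obtain

$$\mathbb E\sum_kf_{i,k}(\tau^*_i)\le4\Gamma\Lambda\,\mathbb E\sum_{k,t}R^k_{i,t}+\tilde O\big(\Gamma MH^3|\mathcal S|\sqrt{|\mathcal A|K}\big).$$

Summing over $i$ and using (15) completes the proof. ∎

### D.2 Proof of Lemma 4

Define the *planned run* by playing the policy of $x^k$ with the transition probabilities $x^k(u,h,t,s,a,s')/x^k(u,h,t,s,a)$. Use $\hat P^k$ where the denominator vanishes. By induction on time, the first three constraints show that this run has occupancies $x^k$. Its arcs form a Markov chain, so they follow the path distribution of $y^k$.

On $\mathcal E_k$, the planned and true transition distributions both lie within $\ell_1$ distance $\beta_k$ of $\hat P^k$. Their total variation distance is thus at most $\beta_k$. Couple the two runs until they first differ, and let $\delta$ be the probability that they ever do. With $Z=\sum_{t<H}\beta_k(t,s_t,a_t)$, a union bound over the first difference gives

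$$\delta\le\min\{\mathbb E_{\rm plan}Z,\ \mathbb E_{\rm true}Z\}.$$

Since $\varepsilon_k=\min\{1,\mathbb E_{\rm plan}Z\}$, the first claim follows. Since $0\le Z\le2H$, we also have

$$\varepsilon_k\le\mathbb E_{\rm true}Z+2H\delta\le3H\,\mathbb E_{\rm true}Z.$$

A triple $(t,s,a)$ that is played $n$ times in total contributes $O(\sqrt{(|\mathcal S|+\iota)n})$ to the sum of $Z$ over all episodes. For each $t$, the counts sum to $K$. By Cauchy–Schwarz, the sum of $Z$ is $O(H|\mathcal S|\sqrt{|\mathcal A|K\iota})$. Episodes in which $\mathcal E_k$ fails add at most $1/K$ to $\mathbb E\sum_k\varepsilon_k$. ∎

### D.3 Proof of Lemma 5

Drop the index $k$. A path has at most $H$ arcs, so Lemma 4 gives, for every node $v$,

$$|y(v)-z(v)|\le\varepsilon,\qquad\sum_e|y(e,v)-z(e,v)|\le2H\varepsilon,\qquad\sum_e|y_e-z_e|\le2H\varepsilon.$$

The identity

$$y(v)\big(G_y(e,v)-G_z(e,v)\big)=y(e,v)-z(e,v)+G_z(e,v)\big(z(v)-y(v)\big)$$

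and (4) imply $y(v)\sum_e|G_y(e,v)-G_z(e,v)|\le3H\varepsilon$.

Fix $b=(u,v)$. Since $y_b\le\min\{y(u),y(v)\}$, we obtain

$$y_b\sum_e|W_y(e,b)-W_z(e,b)|\le6H\varepsilon,\qquad y_b\mathbf 1\{z(v)=0\}\le\varepsilon.$$

Moreover, $y_bW_y(e,b)=\omega_y(e,b)\,y_e$, including when $y_e=0$. Both $r_e$ and $\omega_y(e,b)$ lie in $[0,1]$, and $\rho_e=z_er_e$. Hence

$$y_bg_b\le\sum_e\omega_y(e,b)\,y_er_e+7H\varepsilon\le\sum_e\omega_y(e,b)\,\rho_e+9H\varepsilon.$$

Finally, $g_b=1$ if $z(v)=0$, and $g_b\le H$ otherwise by (4). Thus $\xi g_b\le H\xi$. Adding this to the last display and dividing by $y_b+\xi$ proves the lemma. ∎

### D.4 Proof of Lemma 6

By (4) and the bound on the feedback, the numerator of $\hat g^k_b$ is at most $1+10H\le11H$ in absolute value. So $\lambda_b=\eta\,\hat g^k_b(y^k_b+\xi)$ satisfies $|\lambda_b|\le1/(2\sqrt K)$.

Assume $\mathcal E$, so that $y^*\in\mathcal Y_k$ for all $k\le K+1$. The first-order optimality condition of $y^{k+1}$, tested against $y^*$, reads

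$$\eta\langle\hat g^k,y^*-y^{k+1}\rangle\le D_\Psi(y^*,y^k)-D_\Psi(y^*,y^{k+1})-D_\Psi(y^{k+1},y^k).\tag{19}$$

With $q_b=(y^{k+1}_b+\xi)/(y^k_b+\xi)$, we have

$$\eta\langle\hat g^k,y^{k+1}-y^k\rangle-D_\Psi(y^{k+1},y^k)=\sum_b\big((\lambda_b-1)(q_b-1)+\ln q_b\big).$$

Maximizing over $q_b>0$ bounds each term by $-\lambda_b-\ln(1-\lambda_b)\le\lambda_b^2\le1/(4K)$. The optimality of $y^1$ gives $D_\Psi(y^*,y^1)\le\Psi(y^*)-\Psi(y^1)\le M\ln(1+K)$. Adding the two displays and summing over $k$ yields

$$\eta\sum_k\langle\hat g^k,y^*-y^k\rangle\le M\ln(1+K)+M/4.\tag{20}$$

Outside $\mathcal E$, we use $|\hat g^k_b|\le11HK$ and $\|y^*-y^k\|_1\le2H$. The sum $\sum_k\langle\hat g^k,y^*-y^k\rangle$ is then at most $22H^2K^2$, and this case has probability at most $K^{-2}$. ∎

### D.5 Computation Time

A forward recursion computes all $y(e,v)$ in $O(M^2)$ operations. The plans are described by a linear program of polynomial size, whose radii $\beta_k$ may be rounded up to rationals.

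The convex programs need not be solved exactly. If their first-order conditions hold up to an additive $1/K$, the right side of (20) grows by at most $2$. Their objectives have diagonal Hessians with entries at most $K^2$ in absolute value, and $\mathcal Y_k\subseteq[0,1]^M$. The Frank–Wolfe method therefore finds a feasible plan of this accuracy with $O(MK^3)$ linear programs [9, Theorem 2].

### D.6 Proof of Corollary 1

In each episode, agent $i$ independently draws a time $T_i\in\{0,\dots,H\}$, with probabilities $\chi_H=1/2$ and $\chi_t=1/(2H)$ for $t<H$. It moves as HCPO prescribes and switches off its sensor after time $T_i$. Its counted visits are $\tau'_i=\tau_{i,1:T_i}$, and the observed return is $Z=F_k(\boldsymbol\tau')$. The agent forms

$$\hat R_{i,t}=Z\Big(\frac{\mathbf 1\{T_i=t\}}{\chi_t}-\frac{\mathbf 1\{T_i=t-1\}}{\chi_{t-1}}\Big),$$

so that $\sum_t|\hat R_{i,t}|\le4H$.

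Condition on the runs and average over the switching times. Then

$$R_{i,t}=\mathbb E\,\Delta_{F_k}(\tau_{i,t}\mid\tau_{i,1:t-1}\cup\boldsymbol\tau'_{-i}),$$

which satisfies (1) because $\boldsymbol\tau'_{-i}\subseteq\boldsymbol\tau_{-i}$. Since $\tau'_i=\tau_i$ with probability $1/2$, independently of the other agents,

$$\sum_{i,t}R_{i,t}=\sum_i\mathbb E\,\Delta_{F_k}(\tau_i\mid\boldsymbol\tau'_{-i})\le2\sum_i\mathbb E\,\Delta_{F_k}(\tau'_i\mid\boldsymbol\tau'_{-i})\le2\,\mathbb EZ.$$

The last inequality follows from submodularity by adding the agents one at a time. Lemma 2 also gives $F_k(\boldsymbol\tau)\le2\,\mathbb EZ$.

Run HCPO on the feedback $\hat R/(4H)$, and apply Proposition 2 to the rewards $F_k/(4H)$. After rescaling, the ratio is $2(1+4\Gamma\Lambda)$ and the additive term is multiplied by $4H$. ∎
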